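# FIFO Networks with Many Small Flows on Random Markovian Routes Are Stable at Every Load Below One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total Flow Analysis (TFA) bounds worst-case delays in FIFO networks by a fixpoint iteration. When the iteration diverges, it is generally unknown whether the network is unstable. We settle this for many small flows on random routes. Take any topology with $n$ ports that offer rate-latency service curves. Draw the routes of unicast leaky-bucket flows independently, once and for all, from a Markov chain. The chain either has memoryless exits or is stationary with prescribed route lengths, and routes have at most $h$ hops. Suppose that, at every port, the nominal utilization is at most $1-\eta$ and the nominal load is at least $\mathrm{poly}(h/\eta)\log n$ times the largest flow rate. Then, with probability at least $1-1/n$ over the routes, delays are bounded for every behaviour of the sources and ports. The polynomial has high degree, so the result is asymptotic. On regular networks of this kind, TFA diverges already at utilization $5/(h-1)$. The proof starts from a cut-free refinement of TFA that is never worse than TFA, and that converges up to full load when rates follow the Markovian proportions exactly.

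**Index Terms.** Network calculus, FIFO system, cyclic dependencies, stability, random routing, Total Flow Analysis (TFA)

## 1 Introduction

A time-sensitive network must bound the delay of every packet, whatever its sources do within their traffic contracts. With FIFO ports and cyclic dependencies, such bounds need not exist: Andrews [4] constructed unstable networks with fixed routes at arbitrarily low utilization. Fixed-Point TFA [2] looks for bounds by cutting the cycles and iterating. Plassart and Le Boudec [1] proved that its outcome does not depend on the cuts, and that convergence certifies stability. They point out that divergence certifies nothing. Is a network on which TFA diverges typically unstable? Or does instability need routes that are arranged for the purpose?

Earlier results do not decide this. The topology-independent bound of Charny and Le Boudec [5] needs a utilization of order $1/h$ for routes of $h$ hops. Conditions based on route interference [6] allow high loads when few cross flows join a route. Linear programming enlarges the stability region of TFA on given instances [7]. Rings with strict service curves are stable at every load below one [8], [9].

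Two results hold on general topologies at every load below one, but they restrict the traffic. Bramson [10] treats FIFO fluid networks whose sources and servers run at exactly constant rates. Chang [11] treats single-class networks in which the realized output of every server is split in bounded proportions. Neither covers leaky-bucket flows on fixed routes, because any subset of these flows may fall silent at any time.

We show that, when flows are small and routes are drawn from a Markov chain, instability is the exception. Only the routes are random. Sources and ports may be controlled by an adversary who knows the routes, and the delay bounds hold for all time. We know of no earlier result of this kind.

This paper makes the following contributions.

- Our main result (Theorem 2) gives worst-case stability at any nominal utilization $1-\eta$, on any topology, for the two Markovian route models of Section 2.2. It needs $\mathrm{poly}(h/\eta)\log n$ flows per port, although the number of possible routes can be exponential in $h$.
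- On regular networks with branching routes, TFA with line shaping diverges from utilization $5/(h-1)$ on (Proposition 1). It thus underestimates the stable load by a factor of order $h$.
- We give a refinement of TFA that uses no cuts and is never worse than TFA (Theorem 1). It converges up to full load under a condition on the rates of the routes alone.
- On random regular topologies with many small random demands, FIFO with a suitable routing and admission rule carries nearly the largest throughput that any scheduler can carry (Corollary 2).

The proof rests on the *age* of the data, that is, the time since their emission. In a FIFO network, the age at a port depends on the route already travelled and not on the route ahead. A Markovian choice of the next hop therefore cannot favour old data on average. The difficulty is to retain this property for a sparse sample of routes, against all timings at once. For this we adapt the sandwiching of monotone branching programs by Meka and Zuckerman [12].

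Section 2 gives the model and Section 3 recalls TFA. Section 4 presents the refinement. Section 5 proves the main result, using a uniform law of large numbers that is established in Section 6. Section 7 evaluates the refinement on a ring.

## 2 System Model

### 2.1 Packet-Switched FIFO Network

The network has a set $\mathcal I$ of $n\ge2$ output ports and is empty before time $0$. Flow $f$ is unicast and has a fixed route, which is a word of at most $h$ ports. In any closed interval of length $t$ it emits at most $b_f+r_ft$ bits, where $r_f>0$. Packets have positive sizes, and finitely many are emitted in bounded time.

A packet reaches its first port when it is emitted, and each later port when it leaves the previous one. It may also leave the network after any port of its route. Our stability results therefore persist when flows are removed or routes are shortened. Routes may repeat ports; those who want loop-free routes can stop them before the first repetition.

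Ports are FIFO: a packet that arrives strictly earlier than another leaves strictly earlier. Ties are broken arbitrarily. Port $i$ offers a rate-latency service curve [3]. If $A_i(t)$ and $A'_i(t)$ count the bits that arrive and leave strictly before $t$, then for every $t$ there is an $s\le t$ with

$$A'_i(t)\ge A_i(s)+R_i(t-s-T_i)^+ .$$

The latency $T_i>0$ includes propagation and packetization. Line shaping may limit the output of port $j$ to $\ell_j+C_jt$ bits in any closed interval of length $t$. We do not require it.

A *trajectory* is any behaviour that satisfies these constraints. The network is *stable* if delays are bounded uniformly over all trajectories.

### 2.2 Cyclic Dependencies and Random Routes

Let $P$ be a nonnegative matrix on $\mathcal I$ with row sums at most $1$. Its support is the topology, which may contain any number of cycles. Routes are drawn independently, in one of two ways.

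**(R1) Memoryless exits.** Each flow starts at a prescribed port. From $j$ it moves to $i$ with probability $P_{ji}$, and it exits with the remaining probability. We assume that this chain, started anywhere, makes at most $h$ visits on average, and we stop each route after $h$ ports. Let $\alpha_i$ be the total rate that starts at $i$. Put $\nu=\alpha(I-P)^{-1}$ and $M=P$.

**(R2) Stationary walks.** Here $P$ is stochastic, with invariant probability vector $\alpha$. Flow $f$ has a prescribed length $h_f\le h$, draws its first port from $\alpha$, and follows $P$. Put $\nu=(\sum_f r_fh_f)\,\alpha$ and $M=(1-1/h)P$.

We call $\nu_i$ the *nominal load* of port $i$ and write $\nu(S)=\sum_{i\in S}\nu_i$. The *multiplexing level* is $K=\nu_{\min}/\max_f r_f$, where $\nu_{\min}=\min_i\nu_i$.

For a nonempty word $q$, let $r(q)$ be the sum over $f$ of $r_f$ times the number of occurrences of $q$ as consecutive ports of the route of $f$. Let $\bar r(q)$ be its expectation. Let $\mu(q)$ be the expected total rate of the flows whose route begins with $q$. We use three properties of the two models.

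- **(P1)** $\mu(j_1\dots j_k)=G_k\,\alpha_{j_1}P_{j_1j_2}\cdots P_{j_{k-1}j_k}$, where $G_k$ is nonincreasing and $G_{h+1}=0$.
- **(P2)** The words that end at $i$ have total $\mu$-mass at most $\nu_i$. Moreover $\nu M\le\nu P\le\nu$.
- **(P3)** If $q$ ends at $j$, then $\bar r(qi)\le M_{ji}\bar r(q)$. The row sums of $M^{2h}$ are at most $1/2$.

For (P1), take $G_k=\mathbf 1[k\le h]$ in (R1) and $G_k=\sum_{f:h_f\ge k}r_f$ in (R2). Property (P2) follows from the definition of $\nu$. In (R1), property (P3) follows from the Markov property and Markov's inequality. In (R2), a word of length $l$ has $(h_f-l+1)^+$ equally likely positions in route $f$. Property (P3) then follows from $(h_f-l)^+\le(1-1/h)(h_f-l+1)^+$ and $(1-1/h)^{2h}\le1/2$.

### 2.3 Notation List

- A *visit* $(f,k)$ is the $k$th hop of flow $f$. The word $p_{f,k}$ consists of the first $k$ ports of the route.
- $\lambda_i$ and $B_i$ are the sums of $r_f$ and of $b_f$ over the visits to $i$, and $c_i=T_i+B_i/R_i$. The subscript $ji$ restricts such a sum to visits that come from port $j$, and $0i$ restricts it to first hops.
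- A *clock* is a nondecreasing function $D:\mathbb R\to\mathbb R$ with $D(t)\le t$. Given one clock $D_j$ per port and a word $p=j_1\dots j_k$, put
$$w_j(t)=t-D_j(t),\qquad \tau_p=D_{j_1}\circ\dots\circ D_{j_k},\qquad a_p(t)=t-\tau_p(t).$$
We call $a_p(t)$ the *age* of $p$. The empty word has age $0$. We write $a(t)$ for the function $p\mapsto a_p(t)$.
- For a function $\chi$ on words, with sums taken over the visits to $i$,
$$\mathrm{In}_i(\chi)=\sum r_f\,\chi(p_{f,k-1}),\qquad \mathrm{Out}_i(\chi)=\sum r_f\,\chi(p_{f,k}).$$
- $X_i(t)=\mathrm{In}_i(a(t))$ and $Y_i(t)=\mathrm{Out}_i(a(t))$. The part of $X_i$ due to visits that come from $j$ is $X_{ji}$.

We also use the following Chernoff bound. Consider a sum of independent variables with values in $[0,\beta]$ whose mean is at most $m$. For $0<\delta\le1$, it deviates from its mean by $\delta m$ or more in a given direction with probability at most $\exp(-\delta^2m/(3\beta))$.

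## 3 State-of-the-Art Algorithm: TFA

### 3.1 Definition

Let $x_{ji}$ bound the increase in burstiness of the traffic that goes from $j$ to $i$. The delay bound at port $i$ is

$$\mathcal D_i(x)=T_i+\sup_{\xi\ge0}\Big\{\frac1{R_i}\Big[B_{0i}+\lambda_{0i}\xi+\sum_j\min\big(\ell_j+C_j\xi,\ B_{ji}+x_{ji}+\lambda_{ji}\xi\big)\Big]-\xi\Big\}.$$

Without line shaping, the first term of the minimum is omitted. If $\lambda_i\le R_i$, then $\mathcal D_i$ is positive, isotonic, concave and continuous, and $\mathcal D_i(x)\le c_i+\sum_jx_{ji}/R_i$.

Write $q_1$ for the first port of a word $q$. Starting from $d=0$, TFA alternates

$$x_{ji}\leftarrow\sum_{q\text{ ends at }j}r(qi)\,d_{q_1},\qquad d_i\leftarrow\mathcal D_i(x).\tag{1}$$

This is the alternating algorithm of [1]. We use delays in place of delay-jitters and put the packetizer terms into $T_i$ and $\ell_j$, which changes only additive constants. By [1, Theorems 1, 3 and 4], Fixed-Point TFA with any cut converges exactly when this iteration does.

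### 3.2 Divergence on Random Routes

**Proposition 1.** *Consider (R2) with all $h_f=h$, with $\alpha$ uniform, and with $P$ doubly stochastic with entries at most $1/2$. Let $R_i=R$, $C_i\ge R$ and $\nu_i=uR$ for all $i$. If $5/(h-1)\le u\le1$ and $K\ge10^5h\ln n$, then TFA diverges with probability at least $1-1/n$.*

*Proof.* Let $m_{ji}=\sum_{q\text{ ends at }j}r(qi)$. Its mean is $uRP_{ji}(h-1)/2$. One flow contributes at most $h^2uR/K$ to $\sum_jm_{ji}$. Apply the Chernoff bound with $m=uRh$ and $\delta=1/50$ to every $m_{ji}$ and to every sum $\sum_jm_{ji}$. Since $h\ge6$, with probability at least $1-1/n$ all ports satisfy

$$\sum_jm_{ji}-\max_jm_{ji}\ge uR\Big(\frac{h-1}4-\frac h{25}\Big)\ge\frac{uR(h-1)}5\ge R.$$

Let $d_*=\min_jd_j$. In (1) we have $x_{ji}\ge d_*m_{ji}$. The choice $\xi=d_*\max_jm_{ji}/R$ then gives $\mathcal D_i(x)\ge T_i+d_*$. Thus $d_*$ grows by at least $\min_iT_i$ at every iteration. ∎

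## 4 Time-Stamp TFA

TFA lets every flow carry its largest possible age at the same time. The algorithm of this section also bounds the total $Y_j$ of the ages at the output of each port. Propagating dates through FIFO ports is standard, for instance in [7], and bounds on groups of flows appear in [9]. Here ages are weighted by the contracted rates, whether or not the sources use them.

### 4.1 Definition of StampTFA

**Algorithm 1 (StampTFA).** Start from $d=y=0$ and repeat:

1. For all $j,i$, set
$$x_{ji}\leftarrow\min_{0\le\theta\le1}\Big\{\theta y_j+\sum_{q\text{ ends at }j}\big(r(qi)-\theta r(q)\big)^+d_{q_1}\Big\}.$$
2. For all $i$, set $d_i\leftarrow\mathcal D_i(x)$ and $y_i\leftarrow\lambda_ic_i+\sum_jx_{ji}$.

Only words that occur in a route contribute, and the minimum is attained at an endpoint or at a ratio $r(qi)/r(q)$. An iteration therefore takes polynomial time. The choice $\theta=0$ gives TFA.

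### 4.2 Correctness and Comparison with TFA

Fix a trajectory. Let $D_i(t)$ be the minimum of $t$ and of the arrival times of the packets that do not leave $i$ before $t$. This is a clock, with $w_i(t)=0$ for $t\le0$ and $w_i(t)\le t$ for $t\ge0$.

By FIFO, a packet that arrives at $u$ and leaves at $v$ has $D_i(v)=u$, so its delay is $w_i(v)$. It follows that a packet that reaches hop $k$ of flow $f$ at time $v$ was emitted at $\tau_{p_{f,k-1}}(v)$. The bits that arrive on this visit during $[s,u]$ thus number at most

$$b_f+r_f\big(\tau_{p_{f,k-1}}(u)-\tau_{p_{f,k-1}}(s)\big).\tag{2}$$

**Lemma 1.** *For every port $i$ and time $t$ there is an $s\le u:=D_i(t)$ such that at least $R_i(t-s-T_i)$ bits arrive at $i$ during $[s,u]$. For this $s$,*

$$Y_i(t)+(R_i-\lambda_i)(t-s)\le R_ic_i+X_i(s).\tag{3}$$

*If $\lambda_i\le R_i$, then also $Y_i(t)\le\lambda_ic_i+X_i(s)$.*

*Proof.* If $u=t$, take $s=t$. Otherwise some packet that arrived at $u$ has not left before $t$, and every packet that has left arrived by time $u$. Hence $A'_i(t)<A_i(u+)$. The time $s$ given by the service curve then satisfies $s\le u$ and $R_i(t-s-T_i)\le A_i(u+)-A_i(s)$.

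Now sum (2) over the visits to $i$. Since $\tau_p(u)=\tau_{pi}(t)$, the sum equals $B_i+\Sigma$, where

$$\Sigma=\lambda_i(t-s)-Y_i(t)+X_i(s)\ge0.$$

This proves (3). For the last claim, add $\lambda_i/R_i$ times (3) to $1-\lambda_i/R_i$ times the inequality $Y_i(t)\le\lambda_i(t-s)+X_i(s)$. ∎

For a nonempty word $q=q_1q'$, put $\delta_q(t)=a_q(t)-a_{q'}(t)=w_{q_1}(\tau_{q'}(t))\ge0$. The age of a word is the sum of $\delta_q$ over its nonempty suffixes $q$. Therefore, for any family of clocks,

$$Y_j=\sum_{q\text{ ends at }j}r(q)\,\delta_q,\qquad X_{ji}=\sum_{q\text{ ends at }j}r(qi)\,\delta_q.\tag{4}$$

The same numbers $\delta_q$ appear in both sums, and they do not depend on the next port $i$.

**Theorem 1.** *Let the routes be arbitrary, with $0<\lambda_i\le R_i$ for all $i$.*

1. *If StampTFA converges, its limit $d_i$ bounds the delay at port $i$ in every trajectory.*
2. *If TFA converges, so does StampTFA, and its bounds are no larger.*
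3. *Suppose that a nonnegative matrix $M$ of spectral radius below $1$ satisfies $r(qi)\le M_{ji}r(q)$ for all $j,i$ and all words $q$ that end at $j$. Then StampTFA converges. With $y^*=(\lambda_jc_j)_j\,(I-M)^{-1}$, its limit satisfies $d_i\le c_i+(y^*M)_i/R_i$.*

*Proof.* One iteration is a continuous, isotonic, concave map $\mathcal F$ of $(d,y)$, and all coordinates of $\mathcal F(0)$ are positive. The iterates increase, and a finite limit $z^*$ is a fixpoint. We use [1, Theorem 7]: if such a map has a fixpoint $z^*$, then every finite $z\ge0$ with $z\le\mathcal F(z)$ satisfies $z\le z^*$.

1) Let $z=(d,y)$ collect the suprema of $w_i$ and $Y_i$ up to a finite horizon, and let $x$ be computed from $z$ by step 1. By (4), $X_{ji}\le x_{ji}$ up to the horizon. By (2), at most $B_{ji}+x_{ji}+\lambda_{ji}(u-s)$ bits go from $j$ to $i$ during $[s,u]$. Lemma 1, with $\xi=u-s$, gives $w_i(t)\le\mathcal D_i(x)$ and $Y_i(t)\le\lambda_ic_i+\sum_jx_{ji}$. Hence $z\le\mathcal F(z)$, and so $z\le z^*$ for every horizon.

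2) Take $\theta=0$. By induction, the iterates of $x$ and $d$ are at most those of TFA. The iterates of $y$ are then bounded too.

3) We always have $r(qi)\le r(q)$, so $\theta=\min(M_{ji},1)$ gives $x_{ji}\le M_{ji}y_j$. By induction, $y\le y^*$. ∎

**Corollary 1.** *In model (R1) or (R2), give every possible route one flow whose rate is the expected rate of that route. This network is stable whenever $\lambda_i\le R_i$ for all $i$.*

*Proof.* Here $r=\bar r$, so (P3) gives the hypothesis of item 3. Unused ports are ignored. ∎

## 5 Stability with Random Routes

Item 3 of Theorem 1 is of little help for sampled routes. A long word $q$ typically occurs in one route only, and then $r(qi)=r(q)$ for the next port $i$ of that route. The network is stable nonetheless.

**Theorem 2.** *Draw the routes according to (R1) or (R2). Let $0<\eta<1$, let $\kappa\ge3$ be an integer, and put $Q=\lceil100h\kappa/\eta\rceil$. Assume that*

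$$\nu_i\le(1-\eta)R_i\ \text{ for all }i,\qquad K\ge Q^{64\kappa}\ln n .$$

*With probability at least $1-1/n$, the routes have the following property. For all bursts $b_f$, all latencies $T_i$ and all trajectories, every packet spends at most*

$$Q^3c\,\big(\nu(\mathcal I)/\nu_i\big)^{1/\kappa}$$

*at port $i$, where $c=\max_j(T_j+B_j/\nu_j)$. Moreover, for all $t$ and all $y>0$,*

$$\nu\{i:w_i(t)>y\}\le(Q^3c/y)^\kappa\,\nu(\mathcal I).\tag{5}$$

With equal nominal loads, the worst-case bound is $Q^3c\,n^{1/\kappa}$. The bound (5) on the fraction of slow ports has no factor that depends on $n$.

**Remark 1.** The factor $\ln n$ cannot be removed. For one-hop flows of equal rate placed uniformly at random, with a fixed nominal utilization and $K=o(\ln n)$, some port is overloaded with high probability. We have made no attempt to reduce the exponent $64\kappa$.

The proof needs one probabilistic fact. Let $\overline{\mathrm{In}}_i(\chi)$ and $\overline{\mathrm{Out}}_i(\chi)$ be the expectations of $\mathrm{In}_i(\chi)$ and $\mathrm{Out}_i(\chi)$ when $\chi$ is held fixed. Put

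$$\mathrm{dev}_i(\chi)=\frac1{\nu_i}\max\Big(\big|\mathrm{In}_i(\chi)-\overline{\mathrm{In}}_i(\chi)\big|,\ \big|\mathrm{Out}_i(\chi)-\overline{\mathrm{Out}}_i(\chi)\big|\Big).$$

Fix an integer $W\ge1$ and a set $S\subset\mathcal I$. We call $\chi$ *$S$-admissible* if, for some family of clocks, some $t$ and some $\Lambda>0$,

$$\chi(p)=\min(a_p(t),\Lambda)/\Lambda,\qquad w_j\le\Lambda/W\text{ on }[t-\Lambda,t]\text{ for all }j\notin S .$$

Theorem 3 in Section 6 states the following. If $0<\varepsilon\le1$ and $K\ge150h^3W^4\varepsilon^{-1}\ln(2nW)$, then with probability at least $1-1/n$:

- **(E1)** $\lambda_i\le(1+1/W)\nu_i$ for all $i$;
- **(E2)** $\nu\{i:\mathrm{dev}_i(\chi)>7h/W\}\le\varepsilon\,\nu(S)$ for all $S$ and all $S$-admissible $\chi$.

*Proof of Theorem 2.* Take $W=7hQ^{18}$ and $\varepsilon=(2W)^{-(\kappa+1)}$. Since $2W\le Q^{19}$,

$$150h^3W^4\varepsilon^{-1}\ln(2nW)\le(2W)^{\kappa+7}\ln n\le Q^{64\kappa}\ln n .$$

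Fix routes that satisfy (E1) and (E2). The rest of the proof is deterministic.

A service curve remains valid when its rate is lowered, so we may take $R_i=(1+\eta)\nu_i$. Then

$$\lambda_i\le2\nu_i,\qquad R_i-\lambda_i\ge\eta\nu_i/2,\qquad R_ic_i\le2c\,\nu_i .$$

In particular, $\mathrm{dev}_i(\chi)\le2z$ whenever $0\le\chi\le z$. We write $\|v\|=\sum_i\nu_i|v_i|$.

Fix a trajectory and a finite horizon. All times below are at most the horizon. Put

$$U=\sup_{t}\ \sup_{y>0}\ y^\kappa\,\nu\{j:w_j(t)>y\}<\infty .$$

We will show that $U\le(Q^3c)^\kappa\nu(\mathcal I)$.

**Part A. Large ages are rare.** For $z>0$ and an integer $m\ge1$, let $S(t,z,m)$ be the set of ports $j$ with $w_j(u)>z/m$ for some $u\in[t-z,t]$. Since $D_j$ is nondecreasing, $w_j(u-v)\ge w_j(u)-v$ for $v\ge0$. Such a port therefore has $w_j>z/(2m)$ at one of the times $t-kz/(2m)$, $1\le k\le2m$. Hence

$$\nu\big(S(t,z,m)\big)\le(2m)^{\kappa+1}Uz^{-\kappa}.\tag{6}$$

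Suppose that a word $p$ of length at most $h$ avoids $S(t,z,h)$. Reading $p$ backwards from time $t$, each clock moves time back by at most $z/h$, so $a_p(t)\le z$. Each visit to $S(t,z,h)$ lies in at most $h$ prefixes of its route. Consequently

$$\sum_i\mathrm{Out}_i\big(\mathbf 1[a(t)>z]\big)\le2h\,\nu\big(S(t,z,h)\big)\le(2h)^{\kappa+2}Uz^{-\kappa}.$$

The same bound holds for $\mathrm{In}$, $\overline{\mathrm{In}}$ and $\overline{\mathrm{Out}}$. Let $\mathrm{tail}_i(t,z)$ be the sum of these four functionals at port $i$, applied to $(a(t)-z)^+$ and divided by $\nu_i$. Integration from $z$ to infinity gives

$$\|\mathrm{tail}(t,z)\|\le\frac{4(2h)^{\kappa+2}}{\kappa-1}Uz^{1-\kappa}\le(2h)^{2\kappa}Uz^{1-\kappa}.\tag{7}$$

**Part B. A recursion on a time grid.** Fix a time $t_0$ and a step $\Theta\ge c$. For integers $k\ge0$, put

$$t_k=t_0-k\Theta,\qquad y_i^k=\overline{\mathrm{Out}}_i(a(t_k))/\nu_i,\qquad e_i^k=\mathrm{dev}_i(a(t_k)).$$

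Both $y^k$ and $e^k$ vanish when $t_k\le0$.

Let $M^*_{ij}=\nu_jM_{ji}/\nu_i$. By (P2), the row sums of $M^*$ are at most $1$. For $v\ge0$, we have $\|(M^*)^lv\|\le\|v\|$ times the largest row sum of $M^l$. Hence, by (P3),

$$\|(M^*)^lv\|\le2^{-\lfloor l/(2h)\rfloor}\|v\|.\tag{8}$$

Identity (4), with the clocks held fixed and $r$ replaced by $\bar r$, together with (P3), gives

$$\overline{\mathrm{In}}_i(a(t_k))/\nu_i\le(M^*y^k)_i .$$

Apply Lemma 1 at port $i$ and time $t_k$. Choose $k'\ge k$ with $t_{k'}\le s<t_{k'}+\Theta$. The function $X_i(s)-\lambda_is$ is nonincreasing, so $X_i(s)\le X_i(t_{k'})+2\nu_i\Theta$. Also $t_k-s\ge(k'-k-1)\Theta$. Dividing (3) by $\nu_i$, we obtain

$$y_i^k+\frac\eta2(k'-k)\Theta\le5\Theta+e_i^k+e_i^{k'}+(M^*y^{k'})_i,\qquad w_i(t_k)\le(k'-k)\Theta.\tag{9}$$

**Part C. The sampling error is small.** Put $\sigma=Q^{-3}$ and

$$g_i=\sup_{k\ge0}\big(e_i^k-\Theta-\sigma k\Theta\big)^+ .$$

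We claim that

$$\|g\|\le Q^{-3\kappa}U\Theta^{1-\kappa}.\tag{10}$$

Let $\Lambda=Q^{18}\Theta$, so that $7h\Lambda/W=\Theta$, and let $k_0=2Q^{21}$.

For $k<k_0$, write $a=\min(a,\Lambda)+(a-\Lambda)^+$. The function $\min(a(t_k),\Lambda)/\Lambda$ is $S(t_k,\Lambda,W)$-admissible. By (E2), (6) and the choice of $\varepsilon$, there is a set $Z_k$ with $\nu(Z_k)\le U\Lambda^{-\kappa}$ such that

$$e_i^k\le\Theta+2\Lambda\mathbf 1[i\in Z_k]+\mathrm{tail}_i(t_k,\Lambda).$$

For $k\ge k_0$, truncate instead at $z_k=\Lambda k/k_0=\sigma k\Theta/2$. This gives $e_i^k\le\sigma k\Theta+\mathrm{tail}_i(t_k,z_k)$.

Bound the supremum over $k$ by the sum. By (7) and $\sum_{k\ge k_0}(k_0/k)^2\le2k_0$,

$$\|g\|\le k_0\big(2+3(2h)^{2\kappa}\big)U\Lambda^{1-\kappa}\le Q^{39-16\kappa}U\Theta^{1-\kappa}.$$

Since $\kappa\ge3$, this proves (10).

**Part D. Contraction.** Put $L=Q^2$. For $0\le l\le L$, put

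$$\sigma_l=\frac\eta4-2l\sigma\in\Big[\frac\eta8,\frac\eta4\Big],\qquad v_i^l=\sup_{k\ge0}\big(y_i^k-\sigma_lk\Theta\big)\ge0 .$$

Let $l<L$. In (9) we use the two bounds

$$e_i^k+e_i^{k'}\le2\Theta+2g_i+2\sigma k'\Theta,\qquad (M^*y^{k'})_i\le(M^*v^{l+1})_i+\sigma_{l+1}k'\Theta .$$

Since $\sigma_{l+1}+2\sigma=\sigma_l\le\eta/4$, we get

$$y_i^k-\sigma_lk\Theta+\frac\eta4(k'-k)\Theta\le7\Theta+2g_i+(M^*v^{l+1})_i .$$

The right-hand side therefore bounds $v_i^l$. Taking $k=0$ shows that it also bounds $(\eta/4)w_i(t_0)$.

To end the recursion, truncate the ages at time $t_k$ at the level $\Theta(1+\eta k/8)$. This gives $v^L\le\Theta+g'$, where

$$g'=\sum_{k\ge0}\mathrm{tail}\big(t_k,\Theta(1+\eta k/8)\big),\qquad \|g'\|\le(2h)^{2\kappa}(1+8/\eta)U\Theta^{1-\kappa}\le Q^{2\kappa+1}U\Theta^{1-\kappa}.$$

Iterating over $l=0,\dots,L-1$ yields, coordinatewise,

$$\frac\eta4\,w(t_0)\le8L\Theta+H,\qquad H=2\sum_{l<L}(M^*)^lg+(M^*)^Lg'.$$

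We have $2^{-\lfloor L/(2h)\rfloor}\le2^{-50\kappa Q}\le Q^{-50\kappa}$. By (8) and (10), it follows that $\|H\|\le3LQ^{-3\kappa}U\Theta^{1-\kappa}$.

If $w_i(t_0)>Q^3\Theta$, then $(\eta/4)w_i(t_0)>25L\Theta$, and so $H_i>17L\Theta$. Markov's inequality gives

$$(Q^3\Theta)^\kappa\,\nu\{i:w_i(t_0)>Q^3\Theta\}\le U/2 .$$

This holds for every $t_0$ and every $\Theta\ge c$. Hence $U\le\max\{U/2,\ (Q^3c)^\kappa\nu(\mathcal I)\}$. Since $U$ is finite, $U\le(Q^3c)^\kappa\nu(\mathcal I)$ for every horizon, which is (5). Finally, $\nu_iw_i(t)^\kappa\le U$ gives the bound on packet delays. ∎

The polynomial dependence on $h$ lets us treat flows with given endpoints on sparse topologies, where $h$ grows with the network.

**Corollary 2.** *Fix $\Delta\ge3$ and $\eta,\epsilon\in(0,1)$. Join $N$ switches by a uniformly random $\Delta$-regular graph, with a port of rate $R$ on each directed edge. Put $\Omega=\Delta NR/\log_{\Delta-1}N$. Take $m\ge N(\ln N)^{200}$ flows of rate $r$ with independent uniform source and destination switches, and suppose that $mr\le(1-\eta)\Omega$. With probability tending to $1$ as $N\to\infty$, the graph admits a randomized rule that rejects each flow with probability at most $\epsilon$ and routes the others. The resulting FIFO network is stable with probability tending to $1$.*

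*Proof.* We use a theorem of Lubetzky and Sly [13]. With probability tending to $1$, the non-backtracking walk on such a graph, started from any directed edge, is within total variation $\epsilon$ of the uniform law after $\log_{\Delta-1}N+O(1)$ steps.

Thus, for some $h=\log_{\Delta-1}N+O(1)$, the two end switches of a stationary non-backtracking walk of $h$ hops are within total variation $\epsilon$ of an independent uniform pair. Independently for each flow, couple such a walk with the demand so that their endpoints agree with probability at least $1-\epsilon$. Reject the flow if they do not.

The walks form an (R2) sample. For large $N$ it has $\nu_i=mrh/(\Delta N)\le(1-\eta/2)R$ and $K=mh/(\Delta N)\ge(\ln N)^{200}$. Theorem 2 applies with $\kappa=3$ and $\eta/2$, because $Q^{192}\ln n=O((\ln N)^{193})$. Rejected flows are treated as silent. ∎

This throughput is nearly optimal. In any $\Delta$-regular graph, all but a fraction $o(1)$ of the pairs of switches are at distance at least $(1-o(1))\log_{\Delta-1}N$, and the total capacity is $\Delta NR$. When $mr$ is of order $\Omega$, with high probability no routing and no scheduler can therefore carry more than $(1+o(1))\Omega$.

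## 6 Background: A Uniform Law of Large Numbers for Ages

It remains to prove (E1) and (E2). Rounding the clocks to a fixed time grid does not work. A clock may jump, so an arbitrarily small rounding error at one port can change an age by a large amount. We round instead according to the expected effect on the final age, as in the sandwiching lemma of [12, Lemma 2.7]. We also localize the construction, so that its complexity depends on $\nu(S)$ rather than on the size of the network.

Throughout, words have length at most $h$, and $\zeta=2nW$.

**Lemma 2.** *For each nonempty $S\subset\mathcal I$ there is a family $\Phi_S$ of $[0,1]$-valued functions on words, which does not depend on the sampled routes, with*

$$|\Phi_S|\le\zeta^{10h^2W^2\nu(S)/\nu_{\min}} .$$

*Every $S$-admissible $\chi$ satisfies $\varphi^-\le\chi\le\varphi^+$ for some $\varphi^\pm\in\Phi_S$ such that, for all $i$,*

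$$\overline{\mathrm{In}}_i(\varphi^+-\varphi^-)\le6h\nu_i/W,\qquad\overline{\mathrm{Out}}_i(\varphi^+-\varphi^-)\le6h\nu_i/W.\tag{11}$$

*Proof.* **Part A. Localization.** Let $J$ consist of $S$ and of every port $j$ such that the words that meet $S$ and end at $j$ have $\mu$-mass greater than $\nu_j/W$. The words that meet $S$ have total mass at most $h\nu(S)$. Hence $\nu(J)\le(1+hW)\nu(S)$, and

$$|J|\le2hW\nu(S)/\nu_{\min}.\tag{12}$$

Let $E$ be the set of words that have a prefix that meets $S$ and ends outside $J$. It depends only on $S$. By (P1) and (P2),

$$\overline{\mathrm{In}}_i(\mathbf 1_E)\le\overline{\mathrm{Out}}_i(\mathbf 1_E)\le\sum_{l=0}^{h-1}\sum_{j\notin J}\frac{\nu_j}W(P^l)_{ji}\le\frac{h\nu_i}W.\tag{13}$$

Let $\chi$ be $S$-admissible, with clocks $D_j$ and parameters $t,\Lambda$. For $u\le t$, put $\omega(u)=\min(t-u,\Lambda)/\Lambda$. Let $p^J$ be the longest suffix of $p$ whose ports all lie in $J$, and put $\varphi(p)=\omega(\tau_{p^J}(t))$.

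If $p\notin E$, the part of $p$ before $p^J$ avoids $S$. Each of its ports adds at most $\Lambda/W$ to the age, as long as the age is at most $\Lambda$. Therefore

$$\varphi\le\chi\le\varphi+h/W+\mathbf 1_E.\tag{14}$$

**Part B. Rounding.** Let $\mu_{j,l}$ be $\mu$ restricted to the words of length $l$ that end at $j$, normalized to a probability. For $u\le t$, put

$$V_{j,l}(u)=\mathbb E_{p\sim\mu_{j,l}}\,\omega\big(\tau_{p^J}(u)\big),$$

with $V_{j,l}=0$ if these words have no mass. This function is nonincreasing and takes values in $[0,1]$. Divide $[0,1]$ into $W$ bins of length $1/W$.

We define finite sets $\mathcal U_h,\dots,\mathcal U_0$, starting with $\mathcal U_h=\{t\}$. Given $\mathcal U_l$ and $j\in J$, group the points of $\mathcal U_l$ according to the bin of $V_{j,l}$. There are at most $W$ groups, each made of consecutive points. Let $\psi_{j,l}(u)$ be the value of $D_j$ at the smallest point of the group of $u$. Let $\mathcal U_{l-1}$ consist of $t$ and of all the values of the maps $\psi_{j,l}$, $j\in J$. Each of these sets has at most $nW+1$ points.

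The *upper program* reads a word $j_1\dots j_k$ backwards, starting in state $u=t$. At position $l$, it replaces $u$ by $\psi_{j_l,l}(u)$ if $j_l\in J$, and stops otherwise. It also stops when the word is exhausted. It then outputs $\omega(u)$, rounded up to a multiple of $1/W$. Since $\psi_{j,l}\le D_j$ and the clocks are nondecreasing, its output is at least $\varphi$.

To bound the error, draw the word from $\mu_{i,k}$ and switch on the roundings one at a time, in the order $l=k,\dots,1$. Condition on $j_l,\dots,j_k$. This determines whether position $l$ is processed, and in which state $u$. By (P1), the first $l$ letters have conditional law $\mu_{j_l,l}$. Rounding at position $l$ thus replaces the conditional mean $V_{j_l,l}(u)$ by another value in the same bin. Including the rounding of the output, the mean error is at most $(h+1)/W\le2h/W$.

The *lower program* is built in the same way, with the largest point of each group and with the output rounded down. It is at most $\varphi$ and satisfies the same error bound. Both programs are exact on the empty word.

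Let $\varphi^-$ be the lower program. Let $\varphi^+$ be the minimum of $1$ and of the upper program plus $h/W+\mathbf 1_E$. By (14), $\varphi^-\le\chi\le\varphi^+$. By (P1) and (P2), each of $\overline{\mathrm{In}}_i$ and $\overline{\mathrm{Out}}_i$ is a nonnegative combination of the laws $\mu_{j,l}$ and of the point mass at the empty word, with total weight at most $\nu_i$. The error bounds and (13) now give (11).

**Part C. Counting.** Number the points of each $\mathcal U_l$ in decreasing order, so that $t$ has rank $1$. As a function on words, a program is determined by two kinds of data:

- for each $j\in J$ and $1\le l\le h$, at most $W$ pairs, each giving the first rank of a group and the rank of its image;
- for each $0\le l\le h$, the $W$ ranks at which the rounded output first reaches $1/W,2/W,\dots,1$.

We write $0$ for entries that do not exist. These are at most $4hW|J|$ integers from $\{0,\dots,nW+1\}$. So at most $\zeta^{4hW|J|}$ programs arise from all clocks, all $t$ and all $\Lambda$. Let $\Phi_S$ contain all the resulting functions $\varphi^\pm$. Then $|\Phi_S|\le2\zeta^{4hW|J|}\le\zeta^{5hW|J|}$, and (12) completes the proof. ∎

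**Theorem 3.** *In model (R1) or (R2), let $W\ge1$ be an integer, let $0<\varepsilon\le1$, and suppose that $K\ge150h^3W^4\varepsilon^{-1}\ln\zeta$. Then (E1) and (E2) hold with probability at least $1-1/n$.*

*Proof.* Fix a nonempty set $Z$ of ports and a $[0,1]$-valued function $\varphi$. Put $\beta=h^2W^2\nu(Z)/(\varepsilon\nu_{\min})\ge|Z|$.

The sum $\sum_{i\in Z}\mathrm{In}_i(\varphi)$ is a sum of independent contributions, one per flow, each in $[0,h\nu_{\min}/K]$. Its mean is at most $\nu(Z)$. By the Chernoff bound, it deviates by $\nu(Z)/W$ or more in a given direction with probability at most

$$\exp\Big(-\frac{K\nu(Z)}{3hW^2\nu_{\min}}\Big)\le\zeta^{-50\beta}.$$

The same holds for $\mathrm{Out}$. Taking $\varphi=1$ and $Z=\{i\}$ shows that (E1) fails with probability at most $1/(2n)$.

For a given $Z$, consider all nonempty $S$ with $\nu(S)\le4\nu(Z)/\varepsilon$. Each has at most $4\beta$ elements, so there are at most $\zeta^{4\beta}$ of them. By Lemma 2, each has $|\Phi_S|\le\zeta^{40\beta}$. Take a union bound over $Z$, these sets $S$, all $\varphi\in\Phi_S$, the two functionals and the two directions. The probability that any of the deviations occurs is at most

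$$\sum_{Z\ne\emptyset}4\zeta^{-6|Z|}\le8n\zeta^{-6}\le\frac1{2n}.$$

Assume that none occurs and that (E1) holds. Let $\chi$ be $S$-admissible. If $S$ is empty, then $\chi\le h/W$, so $\mathrm{dev}_i(\chi)\le2h/W$ for all $i$.

Otherwise, take $\varphi^\pm$ from Lemma 2. Let $Z$ be the set of ports where $\mathrm{In}_i(\chi)-\overline{\mathrm{In}}_i(\chi)>7h\nu_i/W$. By (11), each of them has $\mathrm{In}_i(\varphi^+)-\overline{\mathrm{In}}_i(\varphi^+)>\nu_i/W$. If $Z$ is nonempty, this is one of the excluded deviations unless $\nu(S)>4\nu(Z)/\varepsilon$. Hence $\nu(Z)\le\varepsilon\nu(S)/4$.

The same argument applies to $\mathrm{Out}$, and to deviations downwards with $\varphi^-$. Adding the four bounds gives (E2). ∎

## 7 Numerical Illustration

The constants of Theorem 2 are too large for numerical use, but those of StampTFA are not. Consider the ring used in [1], with $n$ ports and one flow of $h=n-1$ hops starting at each port. We take $h=100$, $R=C=10^7$ bit/s, $T=1$ ms, $b=\ell=1000$ bits and $r=uR/h$.

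A word of $l$ consecutive ports has $r(q)=(h-l+1)r$, so the breakpoints in step 1 are $\theta=1-1/k$ for $1\le k\le h$. With $c=T+hb/R$, the fixpoint equations reduce to

$$x=\min_{1\le k\le h}\Big\{(k-1)hrc+\frac{(h-k)(h-k+1)}2\,rd\Big\},\qquad d=T+\frac{2b}R+\frac rR\cdot\frac{(h-2)b+x}{R-(h-1)r}.$$

TFA corresponds to $k=1$ and diverges from $u\approx0.738$ on. Solving the equations gives the following per-port delay bounds, in milliseconds.

| Utilization $u$ | 0.5 | 0.7 | 0.8 | 0.9 | 1.0 |
|---|---|---|---|---|---|
| TFA | 1.72 | 6.78 | $\infty$ | $\infty$ | $\infty$ |
| StampTFA | 1.72 | 6.78 | 28.8 | 77.5 | 1100 |

StampTFA remains finite up to full load, as item 3 of Theorem 1 predicts. We have not compared it with the linear programs of [7].

## 8 Conclusion

For sufficiently many small flows on Markovian random routes, FIFO networks are stable in the worst case at every nominal load below one, on any topology and with high probability over the routes. On regular networks with branching routes, TFA diverges at a load of order $1/h$. Its divergence on these networks therefore comes from the analysis and not from an instability.

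Three questions remain open. We do not know the smallest multiplexing level that suffices, or the true growth of the worst-case delay with $n$. We also do not know whether the theorem extends to shortest-path routing, which is not Markovian in general.
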